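# Picking a Good Expert from a Sequence: Ignorance Is Rarely Costly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experts arrive one at a time, with hidden error rates drawn from an unknown distribution. Bergman and Rivest showed that $t$ trials suffice to come within $O(1/\sqrt{\ln t})$ of the best of $t/\ln^2 t$ experts. We give an algorithm that competes, on every distribution, with the optimal algorithm designed for that distribution. It comes within $\epsilon$ of this rival, at the same confidence, using only a constant factor more trials. This holds at all but $O(\ln(1/\epsilon))$ doublings of the budget, after a start-up period of about $\epsilon^{-2}$ trials.

Using $\lambda$ times as many trials divides the number of exceptions by $\lambda$, and we prove that this tradeoff is optimal. As a corollary, at most budgets $t$ one can come within $O(1/\ln t)$ of the best of $t$ experts.

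## 1 Introduction

Imagine hiring a forecaster from an endless line of applicants. You may quiz the applicant in front of you as long as you like, but every question costs money, and you have no idea what the applicant pool looks like. A rival firm knows the pool exactly and has designed its interviews accordingly. How many more questions must you ask to hire as well as the rival? We show that a constant factor usually suffices, and we determine how often it does not.

Bergman & Rivest (1995) studied this search problem. Let $b_n$ be the expected smallest error rate among $n$ random experts. Their main theorem bounds the error rate one can expect after $t$ trials by $b_{t/\ln^2 t}+O(1/\sqrt{\ln t})$.

Much has been learned since. For a prescribed $n$, an expert within $\epsilon$ of the best of $n$ can be found with confidence $1-\delta$ in $O(n\epsilon^{-2}\ln(1/\delta))$ trials (Even-Dar, Mannor & Mansour 2006). The same bound holds in expectation when experts must be tested one at a time (Jin, Huang, Tang & Xiao 2021). These are worst-case bounds, and for a particular distribution the rival may do far better. Gong & Sellke (2023) determine how fast the probability of missing a fixed target can decay.

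Closest to our work are algorithms that adapt to the distribution. Carpentier & Valko (2015) treat power-law tails, and Jamieson, Haas & Recht (2016) treat two-point distributions. General populations are treated by Li et al. (2018), Katz-Samuels & Jamieson (2020), Zhao, Stephens, Szepesvári & Jun (2023), and Pilliat (2025). These adaptive guarantees charge logarithmic factors at every budget. To our knowledge, no earlier algorithm is known to match the informed rival within a constant factor at most budgets on every distribution.

Section 3 gives such an algorithm. It tests one expert at a time, keeps one more in reserve, and never retests anyone. Section 4 shows that its number of exceptional budgets cannot be reduced. Section 5 translates the result into bounds in terms of $b_n$.

## 2 An AI Application: Screening Generated Rules

Bergman and Rivest were motivated by a learner that generates predictive rules and must weed out the unreliable ones. A program that samples candidate prompts and scores them on random examples faces the same task.

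The right screening policy depends on the generator. If excellent candidates are rare but conspicuous, one should glance at very many. If they are common but only slightly better than the rest, one should study a few closely. Our theorem says that one fixed procedure usually does as well as a policy tuned to the generator, at a constant multiple of the cost.

## 3 Finding Good Experts Without Knowing the Distribution

As in the original paper, an expert is a coin, a trial is a flip, and the *rate* of a coin is its probability of failure. Rates are drawn independently from an arbitrary distribution on $[0,1]$ with distribution function $F$. Throughout, the horizon $T$ exceeds a sufficiently large absolute constant, and
$$T^{-1/2}\le\epsilon\le 1/\sqrt{\ln T},\qquad 1/T\le\delta\le 1/2,\qquad \lambda\ge1 .$$

An *informed* algorithm knows $F$, may keep all its coins, and may flip them in any order. Our benchmark is
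$$a_s=\inf\{x:\text{ some informed algorithm with at most $s$ flips outputs a coin of rate}\le x\text{ with probability}\ge1-\delta\}.$$
Let $R_t$ be the rate of the coin that our algorithm holds after $t$ flips. Here is our main result.

**Theorem 1** *There are an absolute constant $C$ and an algorithm (**RankFindExpert**), with inputs $T,\epsilon,\delta,\lambda$, such that the following holds for every $F$. Among the powers of two $s$ with $\epsilon^{-2}\ln^8T\le s\le T/(C\lambda)$, all but at most*
$$C\ln(1/\epsilon)/\lambda$$
*satisfy*
$$P\big(R_t\le a_s+\epsilon\ \text{ for all } t\in[C\lambda s,\,T]\big)\ge1-\delta .$$
*Moreover, for each integer $d\ge0$, the same run satisfies this statement with $\lambda$ replaced by $2^d\lambda$ and the bound on the exceptions then multiplied by $(d+1)^3$.*

For example, take Bergman and Rivest's accuracy and confidence, $\epsilon=1/\sqrt{\ln T}$ and $\delta=1/T$. With $\lambda=1$, only $O(\ln\ln T)$ of the roughly $\log_2T$ budgets are exceptional. With $\lambda$ of order $\ln\ln T$, none is. Even at accuracy $\epsilon=T^{-1/3}$, a large constant $\lambda$ covers 99% of the budgets in the stated range.

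### 3.1 The Rank Test

Let $L=2^M$ be the least power of two that is at least $6\epsilon^{-2}\ln T$. Note that $\ln L=O(\ln(1/\epsilon))$. Think of each coin as carrying an infinite sequence of outcomes, and let $S_j$ be the number of failures among the first $2^j$. We write $P_z,E_z$ for a coin of rate $z$, and $P,E$ when rates are drawn from $F$. Put $p_j(z,v)=P_z(S_j\ge v)$.

**The Problem** Screen a stream of coins, given a capacity $B$ and a current level $z$.

**Requirements** A coin of rate at most $z$ should survive with probability at least $1/2$. Testing should become cheaper as more coins are seen.

**The Test** Let $H_j(v)$ count the earlier coins in the stream that received at least $2^j$ flips and had $S_j\le v$. For $j=0,\dots,M-1$, bring the current coin up to $2^j$ flips, and
$$\text{reject unless}\quad p_j(z,S_j)>2^jH_j(S_j)/B. \tag{1}$$
A coin that is never rejected is brought up to $L$ flips and is called a *finalist*.

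The level is set by the data. After $n$ coins, define the *load*
$$\Psi_n(z)=\sum_{j<M}\ \max_{0\le v\le 2^j}\ \min\{p_j(z,v),\ 2^jH_j(v)/B\}.$$
It is continuous in $z$, and nondecreasing in both $z$ and $n$.

The procedure **Sweep**$(B,y)$ starts with all counts zero and draws fresh coins. It tests coin $n+1$ at the largest $z\in[0,y]$ with $\Psi_n(z)\le1/2$. If there is no such $z$, the sweep ends, and we regard its counts and load as frozen from then on.

Discarding in doubling stages is familiar from Sequential Halving (Karnin, Koren & Somekh 2013). The idea of giving each stage an error allowance proportional to its cost comes from work on gap entropy (Chen, Li & Qiao 2017; Aronow, Kallus & Lopatto 2026).

### 3.2 An Algorithm Built from Sweeps

Let $\rho=\lceil\log_2(1/\delta)\rceil$ and $\lambda_i=8\lambda 2^i/(i+1)^3$, so that $\lambda_i\ge1$. Let $k_0$ be the least integer with $2^{k_0}\ge2^{14}LM^2\ln T$. The algorithm mixes short and long sweeps, in the spirit of the restart schedules of Luby, Sinclair & Zuckerman (1993).

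**Algorithm 1 RankFindExpert**

Input: $T,\epsilon,\delta,\lambda$.

1. Let BestCoin be a fresh coin, and set $y=1$.
2. For phases $m=k_0,k_0+1,\dots$ and for $i=0,\dots,m-k_0$, run the following *batch*:
   - Set $B=2^{m-i}$.
   - Repeat $\rho+i+2$ times: run Sweep$(B,y)$, cutting it off after $150\lambda_iB$ flips.
3. Whenever a finalist appears, compute $y'=\max(0,S_M/L-\epsilon/2)$. If $y'<y$, make this coin BestCoin and set $y=y'$. A sweep in progress keeps the argument with which it was called.
4. After $T$ flips, output BestCoin.

**Description of the proof:** We attach to each level $z$ a price $c(z)\in[1,L]$, the cost per coin of screening for coins of rate $z$. A sweep descends from one level to another in about $B$ flips times the logarithm of the ratio of their prices (Section 3.3). An informed algorithm must pay the same prices (Section 3.4). Our sweeps start from the best level already reached, so we fall behind only when the price of the rival's level drops sharply. *The logarithms of all these drops sum to at most $\ln L$*, so sharp drops are few (Section 3.5).

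### 3.3 What a Sweep Finds

A *threshold vector* is $u=(u_0,\dots,u_{M-1})$ with $u_j\in\{-1,0,\dots,2^j\}$. Define
$$\mathrm{risk}_z(u)=\sum_{j<M}P_z(S_j>u_j),\qquad \mathrm{cost}_r(u)=1+\sum_{j<M}2^jP_r(S_j\le u_j),$$
and $\mathrm{cost}(u)=\int\mathrm{cost}_r(u)\,dF(r)$. The *price* of $z$ is
$$c(z)=\sup_{0<\eta\le1}\ \eta\cdot\min\{\mathrm{cost}(u):\mathrm{risk}_z(u)\le\eta\}.$$
Costs lie in $[1,L]$ and risks are nondecreasing in $z$. Hence $c$ is nondecreasing and $1\le c\le L$. Put
$$G(x)=\int_{[0,x]}\frac{dF(r)}{c(r)},\qquad x_k=\min\{x:G(x)\ge2^{14-k}\}.$$
Since $G(1)\ge1/L$, the levels $x_k$ exist for $k\ge k_0-2$. They are nonincreasing in $k$.

**Lemma 1** *In a sweep:*

*(a) Coin $n+1$ continues as long as $S_j\le u_j$, for a threshold vector $u$ that is determined by the earlier coins and is coordinatewise nonincreasing in $n$. If $z$ is the current level, then*
$$\mathrm{risk}_z(u)\le\Psi_n(z),\qquad \sum_j2^jH_j(u_j)\le B\Psi_n(z).$$

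*(b) If $nc(r)\le B$, then $E\Psi_n(r)\le2\sqrt{nc(r)/B}$.*

*Proof.* (a) The left side of (1) is nonincreasing in $S_j$ and the right side is nondecreasing, so the test is a threshold test. As $n$ grows, the level can only fall and the counts can only grow. Thus the thresholds can only fall.

At $v=u_j+1$, the minimum in the definition of the load equals $P_z(S_j>u_j)$. At $v=u_j$ it equals $2^jH_j(u_j)/B$. If either value of $v$ is out of range, the corresponding quantity is zero. Summing over $j$ gives both inequalities.

(b) Fix any threshold vector $u$. Considering $v>u_j$ and $v\le u_j$ separately gives
$$\Psi_n(r)\le\mathrm{risk}_r(u)+\sum_j2^jH_j(u_j)/B.$$
Also $EH_j(u_j)\le nP(S_j\le u_j)$. By the definition of the price, $E\Psi_n(r)\le\eta+nc(r)/(\eta B)$ for all $\eta\in(0,1]$. Take $\eta=\sqrt{nc(r)/B}$; the case $n=0$ is trivial. ∎

**Lemma 2** *Let $2^{k_0}\le B=2^k\le T$ and $y\ge x_k$, and put $W=\ln(c(y)/c(x_{k+1}))$. With probability at least $1/2$, Sweep$(B,y)$ produces a finalist of rate at most $x_k$ within $10(14+W)B$ flips.*

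*Proof.* Let $N(r)=\lceil B/(2^{10}c(r))\rceil$ and $N=N(x_{k+1})$. Then $N\le B/c(x_{k+1})\le B$. We study the first $N$ coins of a sweep with no cutoff.

*The coins are tested quickly.* Let $X_i(u)\in[1,L]$ be the number of flips that coin $i$ would receive under fixed thresholds $u$, and let $\gamma(u)=EX_i(u)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$E\exp\Big(\frac1L\Big[\frac{n\gamma(u)}2-\sum_{i\le n}X_i(u)\Big]\Big)\le1 .$$
Let $D_n$ be the positive part of the maximum of the bracket over all $u$. There are at most $e^{M^2}-1$ threshold vectors, so Jensen's inequality gives $ED_n\le LM^2$.

Now let $u$ be the vector actually used for coin $n+1$, where $n\ge1$. An earlier coin that would pass stages $0,\dots,j$ under $u$ did pass them, because the earlier thresholds were at least as large. It is therefore counted in $H_j(u_j)$. By Lemma 1(a),
$$\sum_{i\le n}X_i(u)\le n+B\min\{1/2,\Psi_n(y)\}.$$
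So the expected number of flips of coin $n+1$ is at most
$$2+\frac{2LM^2}n+\frac{2B}n\min\{1/2,E\Psi_n(y)\}.$$

Sum this over $1\le n<N$. The first two terms contribute at most $2B$ each, since $B\ge LM^2(1+\ln B)$. For the third, put $n_0=B/c(y)$. By Lemma 1(b), the indices $n\le n_0$ contribute at most $\sum_{n\le n_0}4B/\sqrt{nn_0}\le8B$. The others contribute at most $(1+W)B$, because $N/n_0\le e^W$. The first coin takes at most $L\le B$ flips.

The expected total is thus at most $(14+W)B$. The total exceeds ten times this with probability at most $1/10$.

*A good coin survives.* Let $J=[x_{k+1},x_k]$. By the definition of the levels, $\int_JdF/c\ge2^{14-k}-2^{13-k}=2^{13}/B$. Hence $Y^*=\int_JN(r)\,dF(r)\ge8$. Put
$$Y=\int_J\#\{n:0\le n<N(r),\ \Psi_n(r)\le1/2\}\,dF(r).$$
For $n<N(r)$, Lemma 1(b) gives $E\Psi_n(r)\le1/16$, so $P(\Psi_n(r)>1/2)\le1/8$. Thus $E(Y^*-Y)\le Y^*/8$, and $Y\ge Y^*/2\ge4$ with probability at least $3/4$.

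Call it a *success* if a coin has rate in $J$ and becomes a finalist. Let $q_n$ be the conditional probability of a success on coin $n+1$, given the past. If $r\in J$ and $\Psi_n(r)\le1/2$, the sweep is still running, at a level at least $r$. A coin of rate $r$ then survives with probability at least $1/2$, by Lemma 1(a). Since $N(r)\le N$ on $J$, we get $\sum_{n<N}q_n\ge Y/2$.

The process $\mathbf 1[\text{no success among the first $n$ coins}]\exp(\sum_{i<n}q_i)$ is a supermartingale. So the probability that $Y\ge4$ and yet none of the $N$ coins succeeds is at most $e^{-2}$. The total failure probability is at most $1/10+1/4+e^{-2}<1/2$. ∎

### 3.4 What an Informed Algorithm Finds

We first show that no sequential test undercuts the price by more than a constant factor. A *rule* is a deterministic stopping time $\tau\le L$ for the flips of one coin. The change of measure over a window of stopping times, in Case 2 below, follows the gap-entropy lower bounds cited in Section 3.1.

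**Lemma 3** *There is an absolute constant $C_0\ge1$ such that, for every $z$ and every rule with $P_z(\tau=L)>0$,*
$$c(z)\le C_0\Big(\frac{E\tau}{P_z(\tau=L)}+LF(z)\Big).$$

*Proof.* Let $\alpha=P_z(\tau=L)$. Run the rule $\lceil3/\alpha\rceil$ times in succession on fresh flips of the same coin. Let $\sigma$ be the total number of flips, truncated at $L$. Then $\sigma\ge1$, $P_z(\sigma<L)\le e^{-3}<1/8$, and $E_r\sigma\le4E_r\tau/\alpha$ for all $r$.

Fix $\eta\in(0,1]$. Since $\mathrm{cost}_r\le L$ always, it suffices to find $u$ with $\mathrm{risk}_z(u)\le\eta$ and
$$\mathrm{cost}_r(u)=O(E_r\sigma/\eta)\quad\text{for every }r>z. \tag{2}$$

*The thresholds.* For $j<M$ put
$$w_j=\sum_{i\le j}2^{i-j}P_z(2^{i-1}<\sigma\le2^i),$$
so that $\sum_jw_j\le1/4$. Let $u'_j$ be the least integer $v\ge0$ with $P_z(S_j>v)\le\eta w_j$. Then $P_z(S_j\ge u_j')>\eta w_j$.

Next let $\mu_j=2^jz$, $\ell=\log_2(1+12/\eta)$, and $u_j''=\lfloor2\mu_j+\ell\rfloor$. Markov's inequality for $2^{S_j}-1$ gives
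$$P_z(S_j>u_j'')\le\frac{\eta\,(e^{\mu_j}-1)}{12\cdot4^{\mu_j}}\le\frac\eta{12}\,\mu_j(e/4)^{\mu_j}.$$
Moreover $\sum_j\mu_j(e/4)^{\mu_j}\le2\int_0^\infty(e/4)^x\,dx<6$. So the vector $u_j=\min(u_j',u_j'')$ has risk at most $\eta/4+\eta/2\le\eta$.

*The window.* Fix $r>z$, and let $m$ be the least power of two that is at least $8E_r\sigma$. If $m\ge L$ then (2) is immediate, so assume $m<L$. Put
$$h=1-\sqrt{rz}-\sqrt{(1-r)(1-z)},$$
and note that $0<h\le r$. The laws of $n$ flips under $r$ and $z$ have total variation distance at most $\sqrt{1-(1-h)^{2n}}\le\sqrt{2nh}$.

For $n=\min(m,\lfloor1/(32h)\rfloor)$ this gives $P_r(\sigma\le n)\le1/8+1/4$. Markov's inequality gives $P_r(\sigma\le m)\ge7/8$. Therefore $1/h<32m$, and the event $A=\{1/(32h)<\sigma\le m\}$ has $P_r(A)\ge1/2$.

*Case 1: $r\ge4z$.* If $2^jr\ge4\ell$, then $u''_j\le\frac34 2^jr$, and Chernoff's bound gives $P_r(S_j\le u_j)\le e^{-2^jr/32}$. Summing over $j$ gives $\mathrm{cost}_r(u)=O(\ell/r)$. As $1/r\le1/h<32m$, this proves (2).

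*Case 2: $r<4z$.* The likelihood ratio of one flip is now at most 4. For $0\le x\le4$, the bound $\ln x\le2(\sqrt x-1)$ gives
$$x\ln x-x+1\le(\sqrt x-1)^2(2\sqrt x+1)\le5(\sqrt x-1)^2 .$$
So $\mathrm{KL}(P_r\|P_z)\le10h$ per flip. The event $A$ depends on the first $m$ flips, and data processing gives $10hm\ge P_r(A)\ln(1/P_z(A))-\ln2$. Hence $P_z(A)\ge e^{-20hm}/4$. For $2^j\ge m$ it follows that
$$w_j\ge\frac{P_z(A)}{32h2^j}\ge\frac{e^{-20hm}}{128h2^j}.$$

The ratio $\Lambda(v)=P_r(S_j=v)/P_z(S_j=v)$ is nondecreasing in $v$, and $\sum_v\sqrt{P_r(S_j=v)P_z(S_j=v)}=(1-h)^{2^j}$. Therefore
$$\sqrt{\Lambda(v)}\,P_z(S_j\ge v)\le e^{-h2^j},\qquad P_r(S_j\le v)\le\sqrt{\Lambda(v)}\,e^{-h2^j}.$$
Combining these at $v=u_j'$, we obtain, for $2^j\ge32m$,
$$P_r(S_j\le u_j)\le\frac{e^{-2h2^j}}{\eta w_j}\le\frac{128}\eta\,h2^je^{-h2^j}.$$
Thus $\mathrm{cost}_r(u)\le32m+\frac{128}{\eta h}\sum_j(h2^j)^2e^{-h2^j}=O(m/\eta)$, which is (2). ∎

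The next lemma passes from one coin to many. Reducing a search with known distribution to a single-coin stopping problem is an idea from Gittins index theory; see Chandrasekaran & Karp (2014) and Streeter (2019). We need a version for failure probabilities.

**Lemma 4** *If $s\ge\rho L$, then $G(a_s)\ge\rho/(24C_0s)$.*

*Proof.* Suppose an informed algorithm with $s$ flips outputs a coin of rate at most $x$ with probability at least $1-\delta$. We show that
$$G(x)\ge\frac1{4C_0}\min\Big\{\frac1L,\ \frac{\ln(1/\delta)}{s+L}\Big\}. \tag{3}$$
The lemma follows, since $G$ is right-continuous and $\rho\le3\ln(1/\delta)$.

If $c(z)\le2C_0LF(z)$ for some $z\le x$, then $G(x)\ge F(z)/c(z)$ gives (3). Otherwise Lemma 3 gives $P_z(\tau=L)\le2C_0E\tau/c(z)$ for all $z\le x$ and all rules. Say that a coin *wins* if it has rate at most $x$ and is flipped $L$ times. Integrating over $z$, every rule satisfies
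$$P(\text{win})\le\theta E\tau,\qquad\text{where }\theta=2C_0G(x).$$
If $\theta L>1/2$ then (3) holds, so assume $\theta L\le1/2$.

Reveal the rate of a coin at its $L$th flip. Later flips can then be simulated, so no coin need be flipped more than $L$ times. Make the algorithm bring its output coin up to $L$ flips. It now produces a winner within $s+L$ flips with probability at least $1-\delta$.

For a single coin with history $\omega$, let $V(\omega)$ be the minimum, over all ways of continuing and stopping, of
$$E\big[\mathbf 1[\text{the coin does not win}]\,e^{2\theta\cdot(\text{number of further flips})}\ \big|\ \omega\big].$$
Then $0\le V\le1$, and $V=0$ for a winner. If one more flip turns $\omega$ into $\omega'$, then $V(\omega)\le e^{2\theta}E[V(\omega')\mid\omega]$. An unflipped coin has $V=1$, because a rule with winning probability $w\le\theta E\tau$ satisfies
$$E[\mathbf 1[\text{no win}]e^{2\theta\tau}]\ge1-w+2\theta(E\tau-Lw)\ge1+\theta E\tau\,(1-2\theta L)\ge1 .$$

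Given the algorithm's observations, the posterior law of each coin depends only on that coin's history. Hence $e^{2\theta n}\prod_{\text{coins}}V$, evaluated after $n$ flips, is a submartingale starting at 1. At $n=s+L$ this gives $1\le e^{2\theta(s+L)}\delta$, which proves (3). ∎

### 3.5 Proof of Theorem 1

*Accuracy.* At most $T$ coins are flipped. By Hoeffding's inequality, they all satisfy $|S_M/L-r|\le\epsilon/2$, except with probability $2T^{-2}\le\delta/2$. On this event, BestCoin always has rate at most $y+\epsilon$, and after a finalist of rate $r$ appears we have $y\le r$. In any case $y$ never increases.

*Time.* Since $\rho+i+2\le3\rho(i+1)$, phase $m$ uses at most
$$\sum_{i\ge0}3\rho(i+1)\cdot150\lambda_i2^{m-i}\le6000\lambda\rho2^m$$
flips. It therefore ends by flip $12000\lambda\rho2^m$.

*Exceptional budgets.* Fix $d\ge0$. For $k\ge k_0$ put $W_k=\ln(c(x_{k-2})/c(x_{k+1}))$. These numbers are nonnegative, and their sum telescopes:
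$$\sum_kW_k\le3\ln L .$$
Call $k$ *exceptional* if $W_{k-2(i-d)}>\lambda_i$ for some $i\ge d$ with $k-2(i-d)\ge k_0$. The number of exceptional $k$ is at most
$$\sum_{i\ge d}\frac{3\ln L}{\lambda_i}=O\Big(\frac{(d+1)^3\ln(1/\epsilon)}{2^d\lambda}\Big).$$

Given $s$ in the range of the theorem, let $k$ be the least integer with $2^k\ge24\cdot2^{14}C_0s/\rho$. Distinct powers of two $s$ give distinct $k$. By Lemma 4, $x_k\le a_s$. For large enough $C$, phase $k+d$ ends by flip $C2^d\lambda s\le T$. It remains to show that, if $k$ is not exceptional, then $y\le x_k$ by the end of that phase with the required probability.

*The descent.* Let $I_0=\lceil\frac54\log_2\ln T\rceil$ and $I=\max(I_0,d)$. For large $T$ we have $\lambda_I\ge\ln L$. Also $\rho2^{k_0+2I_0}=O(\epsilon^{-2}\ln^{7.5}T)$, so $k\ge k_0+2I_0$.

For $i=I,I-1,\dots,d$, put $k_i=k-2(i-d)\ge k_0$, and consider the batch with index $i$ and capacity $B=2^{k_i}$. It runs in phase $k_i+i=k+2d-i$. These batches therefore run in the listed order, and the last is in phase $k+d$.

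Call a sweep in batch $i$ *ready* if it starts with
$$y>x_{k_i}\qquad\text{and}\qquad\ln\big(c(y)/c(x_{k_i+1})\big)\le\lambda_i. \tag{4}$$
Since $150\lambda_i\ge10(14+\lambda_i)$, Lemma 2 shows that a ready sweep yields a finalist of rate at most $x_{k_i}$ with conditional probability at least $1/2$. Call batch $i$ *unlucky* if all its sweeps are ready and none yields such a finalist. The probability that some listed batch is unlucky is at most $\sum_{i\ge0}2^{-(\rho+i+2)}\le\delta/2$.

Suppose that the accuracy event holds and no listed batch is unlucky. We show by induction that $y\le x_{k_i}$ after batch $i$. The second condition of (4) holds throughout that batch. For $i=I$ this is because $\lambda_I\ge\ln L$. For $i<I$ it is because $y\le x_{k_{i+1}}=x_{k_i-2}$ and $W_{k_i}\le\lambda_i$. So either some sweep starts with $y\le x_{k_i}$, or all sweeps are ready and one yields a finalist of rate at most $x_{k_i}$. In both cases $y\le x_{k_i}$ afterwards.

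At $i=d$ we obtain $y\le x_k\le a_s$. From then on $R_t\le a_s+\epsilon$. ∎

## 4 Fewer (?) Exceptions

One might hope that a cleverer schedule would have fewer exceptional budgets. It cannot, even if it is told its budget in advance and may keep all its coins.

**Theorem 2** *There is an absolute constant $\kappa>0$ with the following property. Let $\epsilon\ge T^{-1/3}$. For every algorithm that is not told $F$, there are a distribution $F$ and at least $\lfloor\kappa\ln(1/\epsilon)/\lambda\rfloor$ powers of two $s\in[T^{3/4},T/\lambda]$ such that, given $\lambda s$ flips, the algorithm outputs a coin of rate greater than $a_s+\epsilon$ with probability greater than $\delta$.*

Applied with $C\lambda$ in place of $\lambda$, this shows that the number of exceptions in Theorem 1 is optimal up to a constant factor for such $\epsilon$.

*Proof.* Let $K=\lfloor\frac14\log_2(1/\epsilon)\rfloor$, and call $2^{-K-2},\dots,2^{-3}$ the *gaps*. Every gap $\Delta$ satisfies $\Delta>2\epsilon$ and $\Delta^{-2}\le16T^{1/6}$. Let $g=\lceil C_1\lambda\rceil$ for a large constant $C_1$, and let $n=\lfloor K/g\rfloor$. It suffices to find $n/2$ bad budgets. We may assume $n\ge1$, so $\lambda\le K$.

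Form disjoint groups $\mathcal D_1,\dots,\mathcal D_n$ of $g$ consecutive gaps, in increasing order. Choose $\Delta_i\in\mathcal D_i$ uniformly and independently. Let $s_1<\dots<s_n$ be the first $n$ powers of two that are at least $T^{3/4}$; then $s_n\le T^{5/6}$. A coin has *type* $i$, with rate $1/2-\Delta_i$, with probability
$$q_i=\frac{42\ln(2/\delta)}{s_i\Delta_i^2}.$$
All other coins are fair. The total mass $q=\sum_iq_i$ is $O(T^{-7/12}\ln T)$, so $q^2T=o(1)$.

*The informed algorithm.* We claim that $a_{s_i}\le1/2-\Delta_i$. Write $\Delta=\Delta_i$ and $s=s_i$, and use a sequential test in the manner of Wald (1947). Let $Y_m$ be the number of failures in $m$ flips, minus $m(1/2-3\Delta/4)$. Discard a coin when $Y_m\ge1/\Delta$. Output the first coin to survive $\ell=\lceil100\Delta^{-2}\ln T\rceil$ flips.

A coin of type at least $i$ has drift at most $-\Delta/4$. By Hoeffding's lemma $e^{2\Delta Y_m}$ is a supermartingale, so the coin survives with probability at least $1-e^{-2}>1/2$. Any other coin has drift at least $\Delta/4$. It takes at most $8/\Delta^2$ flips on average, by Wald's identity, and survives with probability at most $e^{-\ell\Delta^2/32}\le T^{-3}$.

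A random coin thus takes at most $8/\Delta^2+q\ell\le9/\Delta^2$ flips on average. Testing $N=\lfloor s\Delta^2/20\rfloor$ coins takes more than $s$ flips with probability at most $e^{-s/(2\ell^2)}\le T^{-2}$. A wrong coin survives with probability at most $T^{-2}$. No coin of type at least $i$ survives with probability at most $e^{-Nq_i/2}\le\delta/2$. These sum to at most $\delta$, which proves the claim.

*The uninformed algorithm.* Fix $i$ and $\Delta_1,\dots,\Delta_{i-1}$. Run the algorithm with $\lambda s_i$ flips, and then flip its output $4^{K+2}$ more times. The total is at most $t=2\lambda s_i\le T$. For the analysis, label every coin of type less than $i$ with its rate. Let $P_0$ be the law of the experiment when all unlabeled coins are fair. It does not depend on $\Delta_i,\dots,\Delta_n$.

For a coin that receives $\tau$ flips, let $U_m$ be its successes minus its failures after $m$ flips. Call the coin *$\Delta$-deep* if $\tau\ge\Delta^{-2}$ or $\max_{m\le\tau}U_m^2\ge\Delta^{-2}$. Let $Q_\Delta$ be the $P_0$-expected number of unlabeled $\Delta$-deep coins. For each coin,
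$$\sum_\Delta\Delta^{-2}\,\mathbf 1[\Delta\text{-deep}]\le\tfrac43\big(\tau+\max_{m\le\tau}U_m^2\big).$$
For a fair coin, Doob's inequality gives $E_0\max_{m\le\tau}U_m^2\le4E_0\tau$. Summing over coins,
$$\sum_\Delta Q_\Delta\Delta^{-2}\le7t. \tag{5}$$

Let $\mathcal A$ be the event that, for every $l\ge i$, no coin of type $l$ is $\Delta_l$-deep. The output coin is $\Delta$-deep for every gap. So on $\mathcal A$ its rate is at least $1/2-\Delta_i/2>a_{s_i}+\epsilon$.

An unlabeled coin has type $l\ge i$ with probability $q_l'\le2q_l$. Let $\Lambda^\Delta$ be the likelihood ratio of its flips, for rate $1/2-\Delta$ against rate $1/2$. Summing over the hidden types gives
$$P(\mathcal A)=E_0\prod_{\text{unlabeled coins}}(1+\xi),\qquad \xi=\sum_{l\ge i}q_l'\big(\Lambda^{\Delta_l}\mathbf 1[\text{not }\Delta_l\text{-deep}]-1\big).$$

Up to and including the moment a coin becomes $\Delta$-deep, we have $\Lambda^\Delta\le e^{2\Delta U_m}\le e^2$. Hence $|\xi|\le15q\le1/2$, and $\xi=0$ for an unflipped coin. Optional stopping gives, for an unlabeled coin,
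$$E_0\big[\Lambda^\Delta\mathbf 1[\text{not }\Delta\text{-deep}]-1\big]\ge-e^2P_0(\Delta\text{-deep}).$$
By Jensen's inequality and $\ln(1+\xi)\ge\xi-\xi^2$,
$$-\ln P(\mathcal A)\le2e^2\sum_{l\ge i}q_lQ_{\Delta_l}+225q^2t .$$

Now average over $\Delta_i,\dots,\Delta_n$. The groups are disjoint and $s_l\ge s_i$, so by (5) the average is at most
$$2e^2\cdot42\ln(2/\delta)\cdot\frac{7t}{gs_i}+o(1)\le\tfrac12\ln(1/\delta)$$
when $C_1$ and $T$ are large. By Markov's inequality, $P(\mathcal A)>\delta$ for at least half of the choices of gaps. This holds for each $i$. Therefore some single choice of gaps defeats the algorithm at $n/2$ or more of the budgets $s_i$. ∎

## 5 Comparison with Labeled Experts

We now return to the benchmark $b_n$, which is what one attains with $n$ coins whose rates are known.

**Corollary 1** *Run RankFindExpert with $\epsilon=1/\ln T$. For every $F$:*

*(a) With $\delta=1/\ln T$ and $\lambda=2C\ln\ln T$, simultaneously for all $n$,*
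$$ER_T\le b_n+O\big(\sqrt{n/T}\,\ln\ln T+1/\ln T\big).$$

*(b) Fix $\delta,\gamma\in(0,1/2]$, and take $\lambda=1$ and $T$ large. For all but a fraction $\gamma$ of the powers of two $t\le T$, with probability at least $1-\delta$,*
$$R_t\le b_t+O(1/\ln T).$$
*The constants in (b) depend only on $\delta$ and $\gamma$.*

At $n=T/\ln^2T$, part (a) lowers the additive term in Bergman and Rivest's bound on the expected error rate from $O(1/\sqrt{\ln T})$ to $O(\ln\ln T/\ln T)$. For a prescribed $n$, bounds of this kind also follow from Even-Dar et al. (2006) and Jin et al. (2021). Part (b) removes the factor $\ln^2t$ altogether at most budgets.

Let $\bar a_s$ denote the benchmark $a_s$ for $\delta=1/2$. The next lemma uses a knockout tournament with lengthening matches, a device of Feige, Raghavan, Peleg & Upfal (1994).

**Lemma 5** *For every $F$, we have $\bar a_s\le b_n+O(\sqrt{n/s})$ and $\sum_{k\ge0}(\bar a_{2^k}-b_{2^k})_+=O(1)$.*

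*Proof.* Let $t(x)$ be the least budget with which an informed algorithm attains rate at most $x$ with probability at least $1/2$. Put $f(x)=t(x)F(x)$ when $F(x)>0$, and $f(x)=0$ otherwise. We first show that, in Lebesgue measure on $[0,1]$,
$$|\{x:f(x)>32v\}|=O(v^{-1/2}). \tag{6}$$
This is trivial for $v<1$, so let $v\ge1$.

In round $j=0,1,\dots$ of the tournament, pair the remaining coins and give each $m_j=\lceil v(3/2)^j\rceil$ fresh flips. The coin with fewer failures advances, with ties broken at random. Let $F_j$ be the distribution function of a coin entering round $j$, and put
$$g_j(x)=\int_{r>x}e^{-m_j(r-x)^2}dF_j(r),\qquad g=\sum_{j\ge0}g_j .$$
Then $\int_0^1g\,dx\le\sum_jm_j^{-1/2}=O(v^{-1/2})$. By Hoeffding's inequality,
$$F_{j+1}\ge1-(1-F_j)^2-2F_jg_j .$$
The shortfall $e_j=1-(1-F)^{2^j}-F_j$ is nonnegative, and $F_j\le2^jF$. So $e_{j+1}\le2e_j+2^{j+1}Fg_j$, which gives $e_K\le2^KFg$.

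Given $x$ with $F(x)>0$, choose $K$ with $2\le2^KF(x)<4$. A tournament of $2^K$ coins uses at most $8v2^K<32v/F(x)$ flips. If $g(x)\le1/12$, then $F_K(x)\ge1-e^{-2}-1/3>1/2$. Markov's inequality for $g$ now proves (6).

Since $b_n=\int_0^1(1-F)^n\,dx$, and $t(x)>s$ whenever $x<\bar a_s$,
$$(\bar a_s-b_n)_+\le\int_0^1\mathbf 1[t(x)>s]\min\{1,nF(x)\}\,dx .$$
The right side is at most $\int_0^1\min\{1,nf/s\}\,dx$, which is $O(\sqrt{n/s})$ by (6). Its sum over $s=n=2^k$ is at most $\int_0^1(3+\log_2\max\{1,f\})\,dx$, which is $O(1)$ by (6). ∎

*Proof of Corollary 1.* An informed algorithm can repeat a search $\rho+1$ times, flip each output $L$ times, and keep the one with the fewest failures. Hence
$$a_s\le\bar a_{s/(2\rho+2)}+\epsilon\qquad\text{for }s\ge(2\rho+2)L. \tag{7}$$

In (a), Theorem 1 has no exceptions. Take $s$ to be the largest power of two not exceeding $T/(C\lambda)$. Then $s/(2\rho+2)=\Omega(T/(\ln\ln T)^2)$. Apply (7) and the first part of Lemma 5. The failure event adds at most $\delta$ to the expectation.

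In (b), Theorem 1 and (7) give an integer $p$, depending only on $\delta$, such that $R_{2^k}\le\bar a_{2^{k-p}}+2\epsilon$ with probability at least $1-\delta$. This holds for all but $O(\ln\ln T)$ values of $k\le\log_2T$, counting those that are too small. By Lemma 5,
$$\sum_{k\ge p}(\bar a_{2^{k-p}}-b_{2^k})_+\le O(1)+\sum_{k\ge p}(b_{2^{k-p}}-b_{2^k})\le O(1)+p .$$
So all but $\frac\gamma2\log_2T$ of the summands on the left are $O(1/\ln T)$. ∎

## 6 Conclusions

No distribution can make ignorance expensive at many budgets. RankFindExpert tests one expert at a time and matches the best informed algorithm to within $\epsilon$, using $O(\lambda)$ times as many trials, at all but $O(\ln(1/\epsilon)/\lambda)$ doublings of the budget. Theorem 2 shows that no algorithm has asymptotically fewer exceptions.

The accuracy $\epsilon$ is an input to the algorithm, and the guarantee starts at budget $\epsilon^{-2}\ln^8T$. We have not tried to optimize this exponent or the constants, and we report no experiments. We leave open whether the same tradeoff holds with an additive error that shrinks like $1/\sqrt s$ at every budget $s$.

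## References

Aronow, P. M., Kallus, N. & Lopatto, P. (2026), A positive resolution of the gap-entropy conjecture, arXiv:2609.10529.

Bergman, R. & Rivest, R. L. (1995), Picking the best expert from a sequence, *in* 'Fifth International Workshop on Artificial Intelligence and Statistics', PMLR R0, pp. 42–48.

Carpentier, A. & Valko, M. (2015), Simple regret for infinitely many armed bandits, *in* 'ICML'.

Chandrasekaran, K. & Karp, R. (2014), Finding a most biased coin with fewest flips, *in* 'COLT'.

Chen, L., Li, J. & Qiao, M. (2017), Towards instance optimal bounds for best arm identification, *in* 'COLT'.

Even-Dar, E., Mannor, S. & Mansour, Y. (2006), 'Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems', *Journal of Machine Learning Research* **7**.

Feige, U., Raghavan, P., Peleg, D. & Upfal, E. (1994), 'Computing with noisy information', *SIAM Journal on Computing* **23**.

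Gong, X.-Y. & Sellke, M. (2023), Asymptotically optimal pure exploration for infinite-armed bandits, arXiv:2306.01995.

Jamieson, K., Haas, D. & Recht, B. (2016), The power of adaptivity in identifying statistical alternatives, *in* 'NIPS'.

Jin, T., Huang, K., Tang, J. & Xiao, X. (2021), Optimal streaming algorithms for multi-armed bandits, *in* 'ICML'. Corrected version: arXiv:2410.17835.

Karnin, Z., Koren, T. & Somekh, O. (2013), Almost optimal exploration in multi-armed bandits, *in* 'ICML'.

Katz-Samuels, J. & Jamieson, K. (2020), The true sample complexity of identifying good arms, *in* 'AISTATS'.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. & Talwalkar, A. (2018), 'Hyperband: a novel bandit-based approach to hyperparameter optimization', *Journal of Machine Learning Research* **18**.

Luby, M., Sinclair, A. & Zuckerman, D. (1993), 'Optimal speedup of Las Vegas algorithms', *Information Processing Letters* **47**.

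Pilliat, E. (2025), Adaptive algorithms for infinitely many-armed bandits: a unified framework, arXiv:2510.27319.

Streeter, M. (2019), Bayes optimal early stopping policies for black-box optimization, arXiv:1902.08285.

Wald, A. (1947), *Sequential Analysis*, Wiley.

Zhao, Y., Stephens, C. J., Szepesvári, C. & Jun, K.-S. (2023), Revisiting simple regret: fast rates for returning a good arm, *in* 'ICML'.
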